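# The Cost of Black-Box Compositional Proofs in Reachability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rusu and Nowak gave three proof systems for Reachability Logic on transition systems and ranked them by their ability to reuse lemmas. We determine how far such reuse can be improved. We study *black-box* proofs, which derive a goal from $k$ lemmas and an abstraction of the system. Their predicates are first-order definable from the abstraction and the transition relation, without logical or history variables. We construct instances on which every such proof with at most $d\ge2$ premises per inference has size at least $(k-2d-2)\,2^{k-1}/(d-1)$. The bound holds for arbitrary validity-preserving rules with first-order side conditions, and for circular reasoning justified by a ranking of shortest counterexamples. We also give a proof system that meets the bound on all abstractions, finite or infinite. The worst-case size of a black-box proof is thus $k\,2^{k-1}/(d-1)+O(2^k)$.

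## 1 Introduction

A formula $l\Rightarrow\!\Diamond\,r$ of Reachability Logic (RL) says that every terminating execution that starts in $l$ passes through $r$. The logic was designed for verifying programs from their operational semantics [11]. Rusu and Nowak [10] study it on transition systems. They give three sound and complete proof systems of increasing compositionality, and show that a formula proved on a component remains valid on the whole system.

Their completeness proofs build an invariant from the definition of validity. If that invariant may be used as a predicate, every valid formula has a proof of constant size and lemmas are never needed. Compositional verification asks for something else: once a component is verified, later proofs should use its specification and ignore its internals [9].

Suppose, then, that all we know about a system is an abstraction of it, such as its control graph, and $k$ valid lemmas. How many inferences does it take to derive a consequence, if we may design the proof system as we please?

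**Contributions.** We answer this question, up to an additive $O(2^k)$, for *black-box proofs* (Definition 2). These are finite, possibly circular proofs whose lines are reachability formulas. Their predicates and side conditions are first-order over the abstraction and the transition relation. As in [10], formulas have no logical variables, and the system is not extended with history variables.

- Our main result is a lower bound that does not depend on the choice of rules. For an explicit instance with $k$ lemmas, every black-box proof with at most $d$ premises per inference has at least $(k-2d-2)\,2^{k-1}/(d-1)$ nodes (Theorem 4). Predicates may be arbitrarily large, and side conditions cost nothing.
- One axiom and one binary rule, added to the structural rules of [10], give a matching upper bound (Theorem 2). With two premises per rule, as in [10], the optimum lies between $(k-6)\,2^{k-1}$ and $(k+O(1))\,2^{k-1}$.

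**Related Work.** Regarding RL, the closest work is [10]; the proof system of [11] also allows assumed formulas. Both papers prove soundness and (relative) completeness. We know of no published bounds on the size of RL proofs from lemmas.

Regarding compositional verification, Namjoshi and Trefler [8] study the completeness of assume-guarantee rules. Frenkel et al. [4] compare incremental proof systems for safety over restricted sets of predicates. Our binary rule is a finite-path relative of the progress-safety-progress and completion theorems of UNITY [3]. The way Lemma 3 merges hypotheses resembles Adams's quasi-conjunction of conditionals [1].

Regarding techniques, lower bounds against arbitrary sound inferences are familiar in propositional proof complexity [7], and justifying circular proofs by infinite descent is standard [2]. Our upper bound has the shape of the usual algorithm for the subset zeta transform. The lower bound is reminiscent of the $\Omega(k2^k)$ bound on OR-circuits for that transform (see [6]), although we do not use that result. The only external theorem we need is Gaifman's [5].

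**Organisation.** Section 2 defines black-box proofs. Section 3 presents the proof system and the upper bound. Section 4 reduces first-order predicates to sets of vertices, and Section 5 uses this reduction to prove the lower bound. Section 6 concludes.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $B+i$ for $B\cup\{i\}$ when $i\notin B$.

### 2.1 Reachability Formulas

Let $\mathcal S$ be a transition system. Predicates are sets of states, with the operations $\sqsubseteq,\sqcup,\sqcap,\neg,\setminus,\bot,\top$. The predicate $\bullet$ holds at the *final* states, those without successors, and $\partial p$ is the set of successors of states in $p$. A *finite path* of length $n$ is a sequence $s_1\to\dots\to s_n$ with $s_n$ final.

A *counterexample* to $l\Rightarrow\!\Diamond\,r$ is a finite path that starts in $l$ and has no state in $r$. A formula is *valid* if it has no counterexample. This agrees with the coinductive definition in [10], under which infinite paths satisfy every formula. For an invalid formula $\varphi$, let $\delta_{\mathcal S}(\varphi)$ be the length of its shortest counterexample.

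We use the following *structural rules* of [10], all of which preserve validity.

$$\textsf{[Trv]}\ \frac{}{r\Rightarrow\!\Diamond\,r}\qquad\qquad \textsf{[Str]}\ \frac{l'\Rightarrow\!\Diamond\,r}{l\Rightarrow\!\Diamond\,r}\ \text{ if } l\sqsubseteq l'$$

$$\textsf{[Spl]}\ \frac{l\Rightarrow\!\Diamond\,r\qquad l'\Rightarrow\!\Diamond\,r}{l\sqcup l'\Rightarrow\!\Diamond\,r}\qquad\qquad \textsf{[Tra]}\ \frac{l\Rightarrow\!\Diamond\,m\qquad m\Rightarrow\!\Diamond\,r}{l\Rightarrow\!\Diamond\,r}$$

They allow a right-hand side to be enlarged in a constant number of steps.

### 2.2 Abstractions and Instances

An *abstraction* $\mathcal A$ is a directed graph, possibly infinite, with a set $F$ of vertices. An *implementation* of $\mathcal A$ is a transition system whose states are labelled by vertices, in such a way that transitions map to edges and final states map into $F$. A set of vertices is an *abstract predicate*. In an implementation it denotes the states whose label it contains.

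**Definition 1 (Instance).** An *instance* consists of an abstraction, hypotheses $l_i\Rightarrow\!\Diamond\,r_i$ for $i\in[k]$, and a goal $l\Rightarrow\!\Diamond\,r$, all over abstract predicates. A *model* is an implementation in which the hypotheses are valid. The instance is *true* if the goal is valid in every model.

A finite walk in $\mathcal A$ is *admissible* if it ends in $F$ and, for each $i$, every suffix that starts in $l_i$ meets $r_i$.

**Lemma 1.** *An instance is true if and only if every admissible walk that starts in $l$ meets $r$.*

*Proof.* The labels along a finite path of a model form an admissible walk. Conversely, the positions of an admissible walk, each with a transition to the next, form a model. ∎

**Example 1.** Take vertices $a,b,o,z$ with $F=\{z\}$. There are edges in both directions between $a$ and $b$, from each of these to $o$, and from each of $a,b,o$ to $z$. The hypotheses $a\Rightarrow\!\Diamond\,b\sqcup o$ and $b\Rightarrow\!\Diamond\,a\sqcup o$ describe two components, each of which either succeeds or hands control to the other. With the goal $a\Rightarrow\!\Diamond\,o$ the instance is true, since on an admissible walk the last visit to $a\sqcup b$ must be followed by $o$.

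### 2.3 Black-Box Proofs

Consider the first-order language with equality, the transition relation, and a unary symbol for every abstract predicate. An *assertion* is a formula of this language with one free variable. Assertions include $\bullet$ and are closed under Boolean operations and $\partial$. Inclusions between assertions are first-order sentences.

**Definition 2 (Black-box proof).** A *black-box proof of arity $d$* for an instance is a finite directed graph, possibly with cycles. Its nodes are labelled by reachability formulas over assertions, and one of them by the goal. Each node either is a *hypothesis node*, labelled by a hypothesis, or has at most $d$ successors, called its *premises*. There must be a first-order sentence $\gamma$ true in all models, and a map $\rho$ from pairs (node, integer) to a well-ordered set, with the following property.

> **(D)** Let $\mathcal S$ be an implementation that satisfies $\gamma$. If a non-hypothesis node $v$ is invalid in $\mathcal S$, then some premise $v'$ of $v$ is invalid in $\mathcal S$ and $\rho(v',\delta_{\mathcal S}(v'))<\rho(v,\delta_{\mathcal S}(v))$.

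We call $\rho(v,\delta_{\mathcal S}(v))$ the *rank* of $v$ in $\mathcal S$. The *size* of the proof is its number of nodes.

Every node is valid in every model, since an invalid node of least rank would contradict (D).

The definition covers every acyclic proof over assertions whose rules preserve validity and whose first-order side conditions hold in all models. Take for $\gamma$ the conjunction of the side conditions, and for $\rho(v,n)$ the height of $v$. Equalities between predicates that are needed to match a rule count as side conditions.

It also covers the coinduction of [10]. Call a proof in one of those three systems *uniform* if it is finite, is written with assertions, and has side conditions that hold in all models. For the first two systems, finite means that the set used in the coinduction principle is finite. The semantic premise of the second system's transitivity rule must be a hypothesis or come with an earlier uniform proof.

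**Lemma 2.** *A uniform proof in any of the systems of [10] is a black-box proof of arity $2$ on the same nodes.*

*Proof.* Besides hypotheses and structural rules, all three systems have a step rule. It infers $l\Rightarrow\!\Diamond\,r$ from $\partial l'\Rightarrow\!\Diamond\,r$, where $l\sqsubseteq l'\sqcup r$ and $l'\sqcap\bullet\sqsubseteq\bot$.

The third system also has [Cut], [Cof] and [Clr]. For these we keep only the premise that repeats the conclusion's formula. If a [Hyp] node uses an assumption introduced by [Cut] or [Cof], we give it as premise the F-tagged premise of that rule which carries the assumed formula.

Every cycle now passes through a step. In the first two systems this holds by definition. In the third, a cycle must use a [Hyp] edge, which leads from tag T to tag F, and only a step leads back from F to T.

Let $o(v)$ be the length of the longest path from $v$ that uses no step edge, and order the pairs $\rho(v,n)=(n,o(v))$ lexicographically. A counterexample to a conclusion has a suffix that is a counterexample to a premise. For a step, this suffix is proper. Hence (D) holds. ∎

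## 3 A Proof System of Optimal Size

Our proof system has hypotheses, the structural rules, and the two rules below. Proofs are acyclic, and a formula may be used several times once it is derived.

$$\textsf{[Fin]}\ \frac{}{\top\Rightarrow\!\Diamond\,\bullet}$$

$$\textsf{[Syn]}\ \frac{e_1\Rightarrow\!\Diamond\,m_1\sqcup r\qquad e_2\Rightarrow\!\Diamond\,m_2\sqcup r}{e_1\sqcap(e_2\sqcup p_2)\ \Rightarrow\!\Diamond\ (m_1\sqcap p_2)\sqcup(m_2\sqcap p_1)\sqcup r}$$

The side conditions of [Syn] are $m_j\sqsubseteq p_j$ and $\partial p_j\sqsubseteq p_j\sqcup e_j\sqcup r$, for $j=1,2$. Intuitively, a path that leaves $p_j$ must return to $m_j$. The rule synchronises the last such returns for $j=1$ and $j=2$.

**Soundness.** Each rule can be checked separately.

**Theorem 1 (Soundness).** *The rules* [Fin] *and* [Syn] *preserve validity in every transition system.*

*Proof.* This is immediate for [Fin]. For [Syn], take a finite path that starts in $e_1\sqcap(e_2\sqcup p_2)$ and avoids $r$.

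If a state of the path is in $p_j$ and no later state is in $m_j$, then all later states are in $p_j$. Indeed, the first later state outside $p_j$ would be in $e_j$, and premise $j$ would force a visit to $m_j$ from there.

By the first premise the path meets $m_1$. If it does not meet $m_2$, its first state is not in $e_2$ and so is in $p_2$. The whole path then lies in $p_2$, and it meets $m_1\sqcap p_2$. Otherwise let $t_j$ be the last position in $m_j$. The state at position $\max(t_1,t_2)$ is in $p_1\sqcap p_2$ and in $m_1\sqcup m_2$. ∎

**Completeness and Proof Size.** Fix a true instance with goal $l\Rightarrow\!\Diamond\,r$. Using [Str], replace each $l_i$ by $l_i\setminus r_i$. This does not change the admissible walks. For $B\subseteq[k]$ and an abstract predicate $J$, define

$$L_B=\bigsqcup_{i\notin B}l_i,\qquad R_B=\bigsqcup_{i\notin B}r_i,\qquad \Phi_B(J)\ =\ \Big(L_B\sqcap J\ \Rightarrow\!\Diamond\ \big(R_B\sqcap(J\setminus L_B)\big)\sqcup r\Big).$$

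Call $J$ *$B$-stable* if every edge from $J\setminus L_B$ ends in $J\sqcup r$. Since $L_{[k]}=\bot$, any formula $\Phi_{[k]}(J)$ follows from [Trv] and [Str].

**Lemma 3.** *All the formulas $\Phi_B(\top)$ can be derived with $O(2^k)$ nodes in total.*

*Proof.* We use downward induction on $B$. Pick $i\notin B$ and let $U=L_B\sqcup R_B$. From $\Phi_{B+i}(\top)$ and hypothesis $i$, a constant number of structural steps give

$$U\Rightarrow\!\Diamond\,(U\setminus L_{B+i})\sqcup r\qquad\text{and}\qquad U\Rightarrow\!\Diamond\,(U\setminus l_i)\sqcup r.$$

Apply [Syn] with $e_1=e_2=U$, $p_1=\neg L_{B+i}$ and $p_2=\neg l_i$. Its side conditions hold because $p_j\sqcup U=\top$. We obtain $U\Rightarrow\!\Diamond\,(R_B\setminus L_B)\sqcup r$, and [Str] gives $\Phi_B(\top)$. ∎

**Lemma 4.** *Let $B\subseteq C$, let $J$ be $B$-stable, and let $J'$ be $C$-stable. Then $J\sqcap J'$ is $B$-stable, and $\Phi_B(J\sqcap J')$ follows from $\Phi_B(J)$ and $\Phi_C(J')$ by one application of* [Syn].

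*Proof.* We have $L_C\sqsubseteq L_B$ and $R_C\sqsubseteq R_B$. The first inclusion gives stability. In [Syn], take

$$e_1=L_B\sqcap J,\quad p_1=J\setminus L_B,\quad m_1=R_B\sqcap p_1,$$
$$e_2=L_C\sqcap J',\quad p_2=J'\setminus L_C,\quad m_2=R_C\sqcap p_2.$$

The side conditions follow from the stability of $J$ and $J'$. Since $e_2\sqcup p_2=J'$ and $p_1\sqcap p_2=(J\sqcap J')\setminus L_B$, the conclusion is $\Phi_B(J\sqcap J')$. ∎

**Theorem 2 (Upper bound).** *Every true instance with $k$ hypotheses has a black-box proof in the above system of size at most $k2^{k-1}+O(2^k)$. For each $d\ge2$, it has a black-box proof of arity $d$ and size at most $k2^{k-1}/(d-1)+O(2^k)$. The implied constants are absolute.*

*Proof.* A *$B$-witness* is an admissible walk that avoids $r$ and meets $r_i$ for all $i\in B$. Let $J_B$ be the set of vertices outside $r$ at which no $B$-witness starts. These sets have two properties.

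1. $J_B$ is $B$-stable. Indeed, prefixing a $B$-witness with a predecessor outside $L_B\sqcup r$ gives a $B$-witness.
2. $J_B\sqsubseteq J_{B+i}$ and $r_i\sqcap J_{B+i}\sqsubseteq J_B$. Indeed, every $(B+i)$-witness is a $B$-witness, and the converse holds for walks that start in $r_i$.

We derive $\Phi_B(J_B)$ by downward induction on $B$. For $B\ne[k]$, start from $\Phi_B(\top)$, given by Lemma 3. Apply Lemma 4 once for each $i\notin B$, with second premise $\Phi_{B+i}(J_{B+i})$. After $k-|B|$ applications of [Syn] we have $\Phi_B(J^*)$, where $J^*$ is the intersection of the sets $J_{B+i}$. Property 2 gives $J_B\sqsubseteq J^*$ and $R_B\sqcap J^*\sqsubseteq J_B$. Hence a constant number of structural steps yield $\Phi_B(J_B)$.

Now let $p=J_\emptyset\setminus L_\emptyset$. A vertex of $p\sqcap F$ would by itself be an $\emptyset$-witness, so $p\sqcap\bullet=\bot$ in every implementation. From [Fin] derive $\top\Rightarrow\!\Diamond\,\bullet\sqcup r$. Apply [Syn] to this formula and $\Phi_\emptyset(J_\emptyset)$, with $m_1=p_1=\bullet$ and $p_2=p$. The conclusion is $J_\emptyset\Rightarrow\!\Diamond\,r$. By Lemma 1, $l\sqsubseteq J_\emptyset\sqcup r$, so the goal follows by structural steps.

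Lemma 4 is used $\sum_B(k-|B|)=k2^{k-1}$ times, and there are $O(2^k)$ other nodes. For arity $d$, merge up to $d-1$ consecutive uses of Lemma 4 for the same $B$ into one inference. It has at most $d$ premises and preserves validity. This leaves $\lceil(k-|B|)/(d-1)\rceil$ such inferences for each $B$. ∎

Completeness in the sense of [10] is the case $k=0$, with the transition system as its own abstraction.

## 4 From Assertions to Sets of Vertices

Assertions can inspect the surroundings of a state and quantify over the whole system. We now build implementations in which this reveals nothing beyond the current vertex.

Let $G=(V,E)$ be a finite graph with a vertex $z$ that has no successor and is reachable from every vertex. The abstraction $G^+$ has two vertices $x,x'$ for each $x\in V$. Its edges are $x\to x'$, $x'\to x'$, and $x'\to y$ for $(x,y)\in E$. We set $F=\{z'\}$. An *instance over $G$* is an instance with abstraction $G^+$ whose hypotheses and goal use only subsets of $V$.

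A *run* is a finite walk in $G$ that ends in $z$. Admissibility of runs is defined as before. By erasing primed vertices and applying Lemma 1, we see that an instance over $G$ is true if every admissible run from $l$ meets $r$.

In the following theorem, distances are taken in the undirected transition graph. A formula is *$q$-local* if its quantifiers range over the ball of radius $q$ around its free variable. A *basic local sentence* says, for some $m$ and $q$, that there are $m$ states at pairwise distances greater than $2q$ that all satisfy a given $q$-local formula.

**Theorem 3 (Gaifman [5]).** *Every first-order formula with one free variable is equivalent to a Boolean combination of local formulas and basic local sentences. Every sentence is equivalent to a Boolean combination of basic local sentences.*

Given $X,Z\subseteq V$, position $t$ of a run $w_1\dots w_n$ is *violating* for $(X,Z)$ if $w_t\in X$ and $w_{t+1},\dots,w_n\in Z$.

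**Lemma 5.** *Consider a black-box proof for an instance over $G$. There are implementations $\mathcal S_w$, one for each run $w$, and sets $X_v,Z_v\subseteq V$, one pair for each node $v$, with the following properties.*

1. *Every nonempty disjoint union of systems $\mathcal S_w$ satisfies $\gamma$.*
2. *A node $v$ is invalid in $\mathcal S_w$ if and only if $w$ has a violating position for $(X_v,Z_v)$. In that case $\delta_{\mathcal S_w}(v)$ depends only on $v$, the length of $w$, the violating positions, and the vertices at those positions.*
3. *No admissible run has a violating position for $(X_v,Z_v)$.*
4. *If $v$ is labelled $p\Rightarrow\!\Diamond\,p'$ with $p,p'\subseteq V$, then $X_v=p\setminus p'$ and $Z_v=V\setminus p'$.*

*Proof.* Apply Theorem 3 to $\gamma$ and to the finitely many assertions in the proof. Let $q$ bound all the radii obtained, and put $K=2q+3$.

*Construction.* We use three kinds of directed lines of states.

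- An *$x$-track* has $K$ states, labelled $x,x',\dots,x'$.
- An *$x$-drain* has infinitely many states, labelled $x,x',x',\dots$.
- An *$x$-feeder* is infinite backwards, has a last state, and is labelled $x'$ throughout.

A *switchboard* consists of one $y$-drain for each $y\in V$ and infinitely many $x$-feeders for each $x\ne z$. For each $(x,y)\in E$, it has a transition from the last state of every $x$-feeder to the first state of the $y$-drain.

Let $\mathcal D$ be the disjoint union of infinitely many switchboards and infinitely many $z$-feeders. Its finite paths carry only the label $z'$, so $\mathcal D$ is a model.

For $w=w_1\dots w_n$, take $n$ further switchboards and, for each $t$, a $w_t$-track called track $t$. In switchboard $t$, replace the $w_t$-drain by track $t$. If $t\ge2$, also replace one $w_{t-1}$-feeder by track $t-1$. The disjoint union of this system and $\mathcal D$ is $\mathcal S_w$.

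All final states of $\mathcal S_w$ are labelled $z'$, so it is an implementation. A finite path that starts at an unprimed label consists of tracks $t,\dots,n$ for some $t$. Hence $\mathcal S_w$ is a model whenever $w$ is admissible.

*Locality.* No ball of radius $q$ contains both ends of a track. Near its first state a track looks like a drain, and near its last state it looks like a feeder. Consequently, the ball around a state on a track, or on a feeder of a switchboard, is determined by the kind of line, its vertex, and the place of the state on it. Moreover, every ball of $\mathcal S_w$ occurs in infinitely many connected components of $\mathcal D$.

It follows that $\mathcal D$ and all the unions in item 1 satisfy the same basic local sentences. Since $\mathcal D$ satisfies $\gamma$, item 1 holds. It also follows that, in all these systems, the truth of an assertion of the proof at a state depends only on the ball around that state. In particular, as $\mathcal D$ is a model, no node has a counterexample inside the part $\mathcal D$ of $\mathcal S_w$.

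*Counterexamples.* An *approach* to track $t$ is a sequence of consecutive states that ends at the last state of that track and begins either on the track or on a feeder of switchboard $t$. Feeders of every kind remain in every switchboard. So the possible approaches, with the values of the assertions along them, depend only on $w_t$.

Let $v$ be labelled $p\Rightarrow\!\Diamond\,p'$. Let $X_v$ contain those $x$ for which some approach to an $x$-track begins in $p$ and avoids $p'$. Let $a_v(x)$ be the least length of such an approach. Let $Z_v$ contain those $x$ whose tracks avoid $p'$. Item 4 is immediate.

Every finite path outside $\mathcal D$ is an approach to some track $t$, followed by tracks $t+1,\dots,n$. So $v$ is invalid exactly when some position is violating, and then

$$\delta_{\mathcal S_w}(v)=\min\{a_v(w_t)+K(n-t)\mid t\text{ is violating}\}.$$

This proves item 2. Item 3 follows because every node is valid in every model. ∎

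**Example 2.** Some addition to the rules of [10] was needed in Section 3. Regard Example 1 as an instance over its graph, and suppose it has a uniform proof in one of those systems. Consider the graph built in Lemma 2. By Lemma 5, its side conditions hold in the disjoint union of $\mathcal S_{az}$ and $\mathcal S_{bz}$.

In that system, let $\|p\|$ be the least length of a finite path starting in $p$, or $\infty$ if there is none. Then $\|a\|=\|b\|=2K$ and $\|o\|=\infty$. Call $p\Rightarrow\!\Diamond\,p'$ *$n$-bad* if $\|p\|\le n<\|p'\|$. The goal is $2K$-bad, while hypotheses and instances of [Trv] are never bad. An $n$-bad step node has an $(n-1)$-bad premise, and every other $n$-bad node has an $n$-bad premise. Since every cycle contains a step, following bad premises decreases $n$ forever, which is impossible.

## 5 A Lower Bound for All Black-Box Proofs

The proof of Theorem 2 spends one inference on each edge of the hypercube of subsets of $[k]$. We now build an instance that forces this. Throughout, $k\ge3$.

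**The Instance.** The graph $G_k$ has a vertex $z$, and vertices $\mathit{up}(B,i)$ and $\mathit{dn}(B,i)$ for all $B\subseteq[k]$ and $i\in[k]\setminus B$. These stand for moving from $B$ up to $B+i$ and from $B+i$ down to $B$. The edges are:

- $\mathit{up}(B,i)\to\mathit{up}(B+i,j)$;
- $\mathit{up}(B,i)\to\mathit{dn}(C,j)$, if $B+i\not\subseteq C+j$;
- $\mathit{dn}(B,i)\to\mathit{dn}(C,j)$, if $C+j=B$;
- $\mathit{dn}(B,i)\to\mathit{up}(B,j)$;
- $\mathit{dn}(\emptyset,i)\to z$.

Although the graph is large, it is denoted by a state machine with three control nodes, $k$ Boolean variables and an index variable. The instance $\mathcal I_k$ over $G_k$ has hypotheses $l_i\Rightarrow\!\Diamond\,r_i$ for $i\in[k]$, where

$$l_i=\{\mathit{up}(B,i)\mid i\notin B\}\cup\{\mathit{dn}(B,j)\mid i\in B,\ j\notin B\},\qquad r_i=\{\mathit{dn}(B,i)\mid i\notin B\}.$$

Its goal is $\{\mathit{up}(\emptyset,i)\mid i\in[k]\}\Rightarrow\!\Diamond\,\bot$, which says that no execution from these vertices reaches a final state.

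**Lemma 6.** *The instance $\mathcal I_k$ is true.*

*Proof.* For a run $w$, let $h(w)$ be the set of those $i$ such that $w$ meets $r_i$. We show by induction on length that an admissible run $w$ satisfies:

- $h(w)=B+i$, if it starts at $\mathit{dn}(B,i)$;
- $B\not\subseteq h(w)$, if it starts at $\mathit{up}(B,i)$.

Let $w'$ be $w$ without its first vertex. It is also admissible.

In the first case, admissibility gives $B\subseteq h(w')$. By induction, $w'$ cannot start at $\mathit{up}(B,j)$. So either $w'=z$ and $B=\emptyset$, or $w'$ starts at $\mathit{dn}(C,j)$ with $C+j=B$. In both situations $h(w')=B$, and thus $h(w)=B+i$.

In the second case, $i\in h(w)=h(w')$. For either kind of outgoing edge, induction gives $B+i\not\subseteq h(w')$. Hence $B\not\subseteq h(w)$.

In particular, no admissible run starts at $\mathit{up}(\emptyset,i)$. ∎

Given an ordering $j_1,\dots,j_t$ of a nonempty set $C$, we call the run

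$$\mathit{dn}(\{j_1,\dots,j_{t-1}\},j_t)\ \cdots\ \mathit{dn}(\{j_1\},j_2)\ \mathit{dn}(\emptyset,j_1)\ z$$

a *descent from $C$*. The following runs are admissible.

- **(A1)** The run $z$, and every descent.
- **(A2)** The vertex $\mathit{up}(B,j)$ followed by a descent from $C$, whenever $j\in C$ and $B\not\subseteq C$.

**Critical Runs.** For $B\subsetneq[k]$ we define a walk $T_B$ that tours the sets above $B$. If $B+j=[k]$, then $T_B=\mathit{up}(B,j)$. Otherwise $T_B$ is the concatenation, over $i\notin B$ in increasing order, of the walks

$$\mathit{up}(B,i)\ \ T_{B+i}\ \ \mathit{dn}(B,i).$$

The length of $T_B$ depends only on $|B|$. Its vertices are all $\mathit{up}(C,j)$ with $C\supseteq B$, and all $\mathit{dn}(C,j)$ with $C\supseteq B$ and $|C|\le k-2$.

Let $\sigma=(i_1,\dots,i_k)$ be a permutation of $[k]$, and put $B^\sigma_m=\{i_1,\dots,i_m\}$. The *critical run* $W_\sigma$ consists of blocks $0,\dots,k-1$, followed by the descent from $B^\sigma_{k-1}$ given by the ordering $i_1,\dots,i_{k-1}$. For $m\le k-2$, block $m$ is

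$$T_{B^\sigma_m}\ \ \mathit{up}(B^\sigma_m,i_{m+1}).$$

Block $k-1$ is $T_{B^\sigma_{k-1}}$. An $\mathit{up}$-vertex is directly followed by a $\mathit{dn}$-vertex only when it leads up to $[k]$, and then the required edge exists. So $W_\sigma$ is a run. It has three properties.

- **(W1)** Every occurrence of a $\mathit{dn}$-vertex is the first element of a subsequence of $W_\sigma$ that is a descent. To find it, take the $\mathit{dn}$-vertices that close the enclosing recursive tours, and then the appropriate suffix of the final descent.
- **(W2)** The part from block $m$ onwards contains the vertices of a descent from each nonempty $C$ with $B^\sigma_m\subseteq C\subsetneq[k]$. The tour in block $m$ supplies the way down to $B^\sigma_m$, and the final descent supplies the rest.
- **(W3)** If $\sigma$ and $\sigma'$ have the same first $m$ entries, then $W_\sigma$ and $W_{\sigma'}$ have equal lengths and agree before block $m$. From block $m$ onwards they have the same set of vertices, namely those of $T_{B^\sigma_m}$ and of the final descent below $B^\sigma_m$.

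**Types of Nodes.** Fix a black-box proof of arity $d\ge2$ for $\mathcal I_k$ and apply Lemma 5. Write $\mathcal S_\sigma$ for $\mathcal S_{W_\sigma}$.

Suppose that a node $v$ is invalid in $\mathcal S_\sigma$. Every violating position of $W_\sigma$ carries an $\mathit{up}$-vertex. Otherwise (W1) and (A1) would give an admissible run whose first position is violating, contrary to Lemma 5(3). The last violating position therefore lies in some block $m$. We call $m$ the *level* of $v$ in $\sigma$.

The next lemma says that a node can be useful at only one place in the hypercube.

**Lemma 7.** *Each node $v$ that is invalid in some $\mathcal S_\sigma$ can be given a* type *$\tau(v)\subsetneq[k]$ such that, whenever $v$ has level $m$ in a permutation $\sigma$, the type is $B^\sigma_m$ or $B^\sigma_{m+1}$.*

*Proof.* Suppose that $v$ has level $m$ in $\sigma$ and level $m'$ in $\sigma'$. We claim that

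$$B^\sigma_m\subseteq B^{\sigma'}_{m'+1}.\tag{1}$$

Assume not, so that $m'\le k-2$. The last violating position of $W_\sigma$ carries a vertex $\mathit{up}(B,j)\in X_v$ with $B\supseteq B^\sigma_m$. Put $C=B^{\sigma'}_{m'+1}\cup\{j\}$. Since $j\notin B$, we have $B\not\subseteq C$, and in particular $C\ne[k]$.

All vertices of $W_{\sigma'}$ from block $m'+1$ onwards lie in $Z_v$. By (W2), $Z_v$ contains a descent from $C$. By (A2), $\mathit{up}(B,j)$ followed by this descent is an admissible run. Its first position is violating, which contradicts Lemma 5(3). This proves (1).

Let $\tau(v)$ be the union of the sets $B^\sigma_m$, over all pairs such that $v$ has level $m$ in $\sigma$. By (1), $B^\sigma_m\subseteq\tau(v)\subseteq B^\sigma_{m+1}$ for each such pair.

It remains to exclude $\tau(v)=[k]$. In that case all levels of $v$ equal $k-1$, and two of the permutations involved, say $\sigma$ and $\sigma'$, have different last entries. Let $j$ be the last entry of $\sigma$. Then $\mathit{up}(B^\sigma_{k-1},j)\in X_v$, and $Z_v$ contains a descent from $B^{\sigma'}_{k-1}$. The latter set contains $j$ and does not include $B^\sigma_{k-1}$. Again (A2) contradicts Lemma 5(3). ∎

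Let $\pi$ be a sequence of $m$ distinct elements of $[k]$, where $1\le m\le k-2$. A node is *$\pi$-early* if it has level less than $m$ in some permutation that extends $\pi$. By Lemma 5(4), the goal has level $0$ in every permutation. So it is always $\pi$-early, and its type is $\emptyset$.

**Lemma 8.** *A $\pi$-early node has the same level and the same rank in all $\mathcal S_\sigma$ with $\sigma$ extending $\pi$. It is not a hypothesis node.*

*Proof.* Let $v$ have level less than $m$ in $\sigma$. All vertices after the last violating position of $W_\sigma$ lie in $Z_v\setminus X_v$. By (W3), the critical runs of all extensions of $\pi$ then have the same violating positions, carrying the same vertices. Lemma 5(2) gives the first claim.

By (W2) with $C=B^\sigma_m\cup\{i\}$, the set $Z_v$ meets every $r_i$. By Lemma 5(4), this is false for a hypothesis node. ∎

**Counting.** We show that the nodes of type $B$ must collect information from all the types $B+i$.

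**Lemma 9.** *For every $B\subseteq[k]$, at least $(k-|B|-d-1)/(d-1)$ nodes have type $B$.*

*Proof.* Put $m=|B|$. We may assume $k-m\ge d+2$, since the claim is otherwise trivial. Fix an ordering $\pi$ of $B$. If $m=0$, let $u$ be the goal. Otherwise let $u$ be a $\pi$-early node of least rank, which makes sense by Lemma 8. In both cases $\tau(u)\subseteq B$.

Fix $i\notin B$. We construct a path of premises from $u$ to a node of type $B+i$, all of whose intermediate nodes have type $B$. The current node $v$ will always be $\pi i$-early, and its rank for the extensions of $\pi i$ will be at most that of $u$. We start with $v=u$.

Order the $k-m-1\ge d+1$ elements outside $B+i$, and append each cyclic shift of this ordering to $\pi i$. No two of the resulting permutations $\sigma$ share a set $B^\sigma_t$ with $m+2\le t\le k-1$. As $v$ has at most $d$ premises, we can choose $\sigma$ so that none of these sets is the type of a premise of $v$.

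By Lemma 8, $v$ is invalid in $\mathcal S_\sigma$ and is not a hypothesis node. By Lemma 5(1) and (D), some premise $v'$ is invalid in $\mathcal S_\sigma$ and has smaller rank. Its level in $\sigma$ is at least $m$: this is trivial if $m=0$, and otherwise follows from the minimality of $u$. Lemma 7 and the choice of $\sigma$ leave two cases.

- If $\tau(v')=B+i$, the path ends at $v'$.
- If $\tau(v')=B$, then $v'$ has level exactly $m$. So it is $\pi i$-early, and we continue from it.

By Lemma 8, the rank of the current node does not depend on which extension of $\pi i$ is chosen. It decreases at each continuation, so the construction terminates.

Let $M$ be the set of intermediate nodes, other than $u$, on these $k-m$ paths. They all have type $B$. The $k-m$ end nodes have pairwise different types and are not in $M$. Every end node and every node of $M$ is a premise of a node in $M\cup\{u\}$. Hence

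$$|M|+k-m\le d\,(|M|+1),$$

which gives $|M|\ge(k-m-d)/(d-1)$. ∎

**Theorem 4 (Lower bound).** *For $k\ge3$ and $d\ge2$, every black-box proof of arity $d$ for the true instance $\mathcal I_k$ has size at least*

$$\frac{(k-2d-2)\,2^{k-1}}{d-1}.$$

*Proof.* Each node has at most one type. Sum the bound of Lemma 9 over all $B\subseteq[k]$, using $\sum_B(k-|B|)=k2^{k-1}$. ∎

Since $(d+1)/(d-1)\le3$, this bound is at least $k2^{k-1}/(d-1)-3\cdot2^k$. Together with Theorem 2, it gives the following.

**Theorem 5 (Cost of black-box proofs).** *Let $N_d(k)$ be the least number such that every true instance with $k$ hypotheses has a black-box proof of arity $d$ and size at most $N_d(k)$. For $k\ge3$ and $d\ge2$,*

$$N_d(k)=\frac{k\,2^{k-1}}{d-1}+O(2^k),$$

*where the implied constant is absolute.*

## 6 Conclusions and Future Work

For each fixed number of premises, we have determined the asymptotic worst-case cost of combining $k$ reachability lemmas as black boxes. Two rules with short soundness proofs attain it. Within Definition 2, no further rule or form of coinduction improves even the leading constant, and allowing $k/4$ premises per rule still leaves a cost of $\Omega(2^k)$.

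The lower bound does not cover predicates defined by fixpoints over the implementation, history variables, or the logical variables of [11]. It would be interesting to know how much a bounded amount of each can save. The instance $\mathcal I_k$ has a short description but exponentially many vertices, and we have not determined the cost for abstractions with polynomially many vertices. Finally, unlike the proof systems of [10], our results have not been mechanised.
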